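\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,booktabs,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\Hs}{\mathsf H}
\newcommand{\I}{\mathsf I}
\newcommand{\F}{\mathscr F}
\newcommand{\kH}{\kappa_{\mathsf H}}
\newcommand{\gi}{\gamma_{inc}}
\newcommand{\gd}{\gamma_{dec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How many moments does reuse need?\\ Adaptive-sampling trust-region methods in the full space and in random subspaces}
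\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic trust-region method with common random numbers can test its trial point on the replications that selected that point. The existing guarantees for this reuse assume sub-exponential noise increments, whereas a test on fresh replications needs two moments. We ask how many moments reuse needs. For ASTRO-DF in the full space $\R^d$ we find the exact threshold: more than $d$, or more than $d-1$ if the criticality constant is small. At or below it there are smooth problems on which the method stalls or cycles with probability arbitrarily close to one, however fast the sample size is inflated. Discarding a single random direction removes the dimension from the answer. In Haar random subspaces of any dimension $p<d$, any number of moments above two suffices for Cauchy steps, and five suffice for exact steps when $p\le d/2+1$. The method then converges almost surely, with $o(\epsilon^{-2})$ iterations and $\tilde{\mathcal O}(\epsilon^{-4})$ samples. This holds although the estimates need not be uniformly accurate over the trust region. The proof rests on a Kakeya-type inequality, which shows that the noise cannot aim the trial point at its own exceptional set.
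\end{abstract}

\section{Introduction}\label{sec:intro}

The problem studied here is
\[
\min_{x\in\R^d}f(x):=\E[F(x,\xi)],
\]
where $f$ is smooth and only values of $F$ can be observed. One draw of $\xi$ is a \emph{replication}, and it may be evaluated at several points (common random numbers). An iteration of the adaptive-sampling trust-region method ASTRO-DF~\cite{astro,ha} draws replications, evaluates them on a design around the incumbent, fits a model, and tests the step that the model proposes. Shashaani, Cartis and Dzahini~\cite{partII}, with the companion paper~\cite{partI}, analyze the variant in which the model is built in a $p$-dimensional random subspace and the test \emph{reuses} the replications of the model. We study the same algorithm, with the same sampling rule.

\paragraph{What reuse asks of the noise}
Common random numbers help when the increment
\[
D(x,y;\xi):=\bigl(F(y,\xi)-f(y)\bigr)-\bigl(F(x,\xi)-f(x)\bigr)
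\]
is of the order of $\|y-x\|$. Say that the noise \emph{has $m$ moments} if this is true in $L^m$. If the trial point is tested on fresh replications, two moments and Chebyshev's inequality are enough. Under reuse the trial point depends on the data that judge it. The remedy in~\cite{partI,partII} is accuracy at all points of the trust region, derived from a Bernstein condition, which implies that the noise has all moments. How many does the algorithm really need?

Two guesses are natural. Uniform accuracy on a $p$-dimensional ball follows from $m>p$, by Kolmogorov's criterion, so the answer might be $p$. On the other hand, the algorithm visits only one trial point, on which a typical replication has very little influence, so the answer might be two. We show that the first guess is right in the full space. For Cauchy steps the second is essentially right in every proper Haar subspace, even a hyperplane.

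\subsection{Related work}
Analyses of trust-region methods with random models~\cite{storm,blanchet,dw} require the test to be accurate conditionally on the model. Reduced sample sizes for correlated errors under weak tail conditions appear in~\cite{rinaldi}, with the trial point evaluated separately, and~\cite{amici} keeps the test independent by using a second batch. The $\epsilon^{-4}$ sample complexity of ASTRO-DF with common random numbers is due to~\cite{ha}. The closest results to ours are the guarantees for reuse in~\cite{partI,partII}. We know of no earlier guarantee for this algorithm that assumes only finitely many moments of the increments, and of no example in which reuse destroys its convergence.

Several of our tools are classical. Lemma~\ref{lem:slabs} iterates a form of the maximal Radon transform estimate of Oberlin and Stein~\cite{os}, proved by C\'ordoba's argument for Kakeya sets~\cite{cordoba}. Lemma~\ref{lem:point} uses Kaufman's energy method for projections~\cite{kaufman}, and Lemma~\ref{lem:cross} is a ballot-type argument~\cite{takacs}. The counterexamples use the fact that points have zero Sobolev capacity~\cite{ah}. The idea of letting the sample steer an algorithm to a point where that sample is misleading comes from lower bounds in stochastic convex optimization, such as~\cite{akl}. That randomization can protect reused data is a theme of adaptive data analysis~\cite{dwork}. Here no randomization is added to the algorithm.

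\subsection{Contributions}

\emph{The exact threshold in the full space.} With the identity sketch, and Cauchy or exact steps, $m\ge2$ moments guarantee convergence if and only if $m>d-\iota$ (Theorem~\ref{thm:main}). Here $\iota=1$ if the criticality constant $\mu$ and the Hessian bound $\kH$ satisfy $\mu\kH\le1$, and $\iota=0$ otherwise. For $m\le d-1$ the method can stay at its starting point forever on a quadratic with identity Hessian. This also happens under the schedule of~\cite{partII}, whose subspace dimension grows to $d$.

\emph{A dimension-free condition in Haar subspaces.} If the subspace dimension stays below $d$, then $m>2-\iota$ suffices for Cauchy steps. In particular, finite variance is enough when $\mu\kH\le1$. For exact steps in dimension at most $p$, it suffices that $m>3+(d-3)/(d-p)-\iota$. So capping the schedule of~\cite{partII} at $d-1$ takes the requirement for Cauchy steps from about $d$ moments to about two.

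\emph{Accuracy without uniformity.} Each coordinate of the model gradient is computed from one column of the sketch. Lemma~\ref{lem:point} shows that a vector built in this way from fewer than $d$ Haar columns avoids any prescribed set of codimension greater than one, whatever the coordinate rules are. The adaptive sample size couples the columns, but Lemma~\ref{lem:cross} shows that, up to boundedly many choices, one column determines it.

\emph{Rates.} In all the convergent cases the method almost surely needs $o(\epsilon^{-2})$ iterations and $\tilde{\mathcal O}(\epsilon^{-4})$ samples (Theorem~\ref{thm:rates}). The subspace dimension may be fixed, and $F$ itself needs only a bounded variance.

\subsection{Relation to the earlier analyses}
Table~\ref{tab} compares the requirements. Our examples violate the Bernstein condition, so they do not contradict~\cite{partI,partII}. Unlike~\cite{partII}, we do not track how the constants depend on $d$ and $p$.

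\begin{table}[h]\centering\small
\caption{Moments of the increments required under reuse ($m\ge2$, orthonormal columns).}\label{tab}
\begin{tabular}{lllll}
\toprule
& sketch & step & convergence if & counterexample if\\
\midrule
\cite{partI,partII} & well aligned & Cauchy decrease & Bernstein condition & \\
here & identity & Cauchy or exact & $m>d-\iota$ & $m\le d-\iota$\\
& Haar, eventually $p=d$ & Cauchy or exact & $m>d-\iota$ & $m\le d-1$\\
& Haar, $p<d$ & Cauchy decrease & $m>p$ & \\
& Haar, $p<d$ & Cauchy & $m>2-\iota$ & \\
& Haar, $p<d$ & exact & $m>3+\frac{d-3}{d-p}-\iota$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
$\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_m$ the $L^m$ norm. $|A|$ is the cardinality of a finite set, and otherwise Lebesgue measure in the ambient dimension. We put $\ell_r:=1+\max\{0,\log(1/r)\}$. A \emph{Haar frame} is a uniformly distributed orthonormal tuple. The letter $C$ denotes a deterministic constant that may change between occurrences. Except in Section~\ref{sec:counter}, it does not depend on the iteration, the incumbent or the radius.

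\section{The algorithm}\label{sec:alg}

\subsection{Model and sample size}
Iteration $k$ has an incumbent $X_k$, a radius $\Delta_k$, a fresh stream of replications, and a sketch $\Q_k$ with orthonormal columns $q_1,\dots,q_{p_k}$. The dimensions $p_k$ are deterministic, and $\bar p:=\max_kp_k$. All sketches and streams are independent. Let $\bar F(x,n)$ and $\hat\sigma^2(x,n)$ be the mean and the variance (with divisor $n$) of $F(x,\cdot)$ over the first $n$ replications of the stream. The design points are $X_k$ and $X_k\pm\Delta_kq_i$, and the sample size is
\begin{equation}\label{eq:rule}
N_k:=\min\Bigl\{n\ge1:\ \sigma_0^2\vee\max_{x\text{ in the design}}\hat\sigma^2(x,n)\le c_kn\Bigr\},\qquad c_k:=\frac{\kappa_s^2\Delta_k^2}{\lambda_k}.
\end{equation}
Thus $N_k\ge n_k:=\lceil\sigma_0^2/c_k\rceil$. The inflation $\lambda_k>0$ is any deterministic nondecreasing sequence with $\lambda_k/\log(k+2)\to\infty$. The choice in~\cite{partII} is $\lambda_k=\lambda_0(\log(k+2))^{1+\epsilon_\lambda}$.

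For a unit vector $q$ define
\[
\psi_n(q):=\frac{\bar F(X_k+\Delta_kq,n)-\bar F(X_k-\Delta_kq,n)}{2\Delta_k},
\]
and let $h_n(q)$ be the second difference $\bigl(\bar F(X_k+\Delta_kq,n)-2\bar F(X_k,n)+\bar F(X_k-\Delta_kq,n)\bigr)/\Delta_k^2$ clipped to $[-\kH,\kH]$. The model has gradient $G_k:=(\psi_{N_k}(q_i))_i$ and Hessian $\Hs_k:=\operatorname{diag}(h_{N_k}(q_i))$. It predicts the reduction $\pred_k(s):=-G_k^\intercal s-\frac12s^\intercal\Hs_ks$.

\begin{algorithm}[h]
\caption{ASTRO-DF in subspaces with reuse~\cite{partI,partII}}\label{alg}
Given $X_0$, $0<\Delta_0<\Delta_{\max}$, $\eta\in(0,1)$, $\gi>1>\gd>0$, $\kH\ge1$ and $\mu,\sigma_0,\kappa_s>0$, repeat for $k=0,1,\dots$:
\begin{enumerate}
\item Draw $\Q_k$, sample according to~\eqref{eq:rule}, and form $G_k$ and $\Hs_k$.
\item Compute a step $S_k$ and the trial point $X_k^{\rm s}:=X_k+\Q_kS_k$.
\item Declare success if $\mu\|G_k\|\ge\Delta_k$ and $\bar F(X_k,N_k)-\bar F(X_k^{\rm s},N_k)\ge\eta\pred_k(S_k)$.
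\item Set $(X_{k+1},\Delta_{k+1})$ to $(X_k^{\rm s},\gi\Delta_k\wedge\Delta_{\max})$ on success, and to $(X_k,\gd\Delta_k)$ otherwise.
\end{enumerate}
\end{algorithm}

\subsection{Steps}
The step is a Borel function of the model and the radius. For some $\kappa_{\rm fcd}\in(0,1]$ it satisfies
\begin{equation}\label{eq:fcd}
\|S_k\|\le\Delta_k,\qquad\pred_k(S_k)\ge\tfrac12\kappa_{\rm fcd}\|G_k\|\min\{\|G_k\|/\kH,\Delta_k\}.
\end{equation}
The \emph{Cauchy step} maximizes $\pred_k$ along $-G_k$ within the ball, and the \emph{exact step} maximizes it over the ball. For the latter there is $\nu\ge0$ with~\cite{ms}
\begin{equation}\label{eq:kkt}
(\Hs_k+\nu\I)S_k=-G_k,\qquad\Hs_k+\nu\I\succeq0,\qquad\nu(\Delta_k-\|S_k\|)=0.
\end{equation}
Coordinates with $[\Hs_k]_{ii}+\nu=0$ affect $\pred_k$ only through their joint norm. We break ties by taking at most one of them nonzero. Put $\iota:=1$ if the step is Cauchy or exact and $\mu\kH\le1$, and $\iota:=0$ otherwise.

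\begin{lemma}[length of a step]\label{lem:length}
There is $\kappa_0>0$ such that $\mu\|G_k\|\ge\Delta_k$ implies $\|S_k\|\ge\kappa_0\Delta_k$. If $\iota=1$, it implies $\|S_k\|=\Delta_k$.
\end{lemma}
\begin{proof}
Compare~\eqref{eq:fcd} with $\pred_k(S_k)\le(1+\mu\kH/2)\|G_k\|\|S_k\|$. For the second claim, an interior Cauchy or exact step has $\|G_k\|\le\kH\|S_k\|<\kH\Delta_k\le\Delta_k/\mu$.
\end{proof}

\subsection{Filtration and increments}
Let $\F_{k-1}$ be generated by the sketches and streams before iteration $k$, and let $\F^{\Q}_{k-1}:=\F_{k-1}\vee\sigma(\Q_k)$. Write $g_k:=\nabla f(X_k)$, and $\bar D(x,y,n)$ for the mean of $D(x,y;\cdot)$ over the first $n$ replications of the current stream. The iteration and sample counts are $T_\epsilon:=\inf\{k:\|g_k\|\le\epsilon\}$ and $W_\epsilon:=\sum_{k<T_\epsilon}(2p_k+2)N_k$.

\section{Assumptions}

\begin{assumption}[objective]\label{a1}
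$f$ is bounded below, with infimum $f^*$, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[oracle]\label{a2}
$F$ is jointly measurable, $F(\cdot,\xi)$ is continuous, and $\operatorname{Var}F(x,\xi)\le v_F<\infty$ for all $x$.
\end{assumption}
\begin{assumption}[$m$ moments]\label{a3}
For a given real $m\ge2$ there is $\sigma_D<\infty$ with $\|D(x,y;\xi)\|_m\le\sigma_D\|y-x\|$ for all $x,y$.
\end{assumption}

The Bernstein condition of~\cite{partII} implies Assumption~\ref{a3} for every $m$, by the triangle inequality along a segment. Assumptions~\ref{a1}--\ref{a3} are in force throughout Sections~\ref{sec:accuracy} and~\ref{sec:conv}. We replace uniform accuracy by the following property.

\begin{definition}[reliable test]
For $a>0$ let
\[
\mathscr T_k(a):=\{\mu\|G_k\|<\Delta_k\}\cup\{|\bar D(X_k,X_k^{\rm s},N_k)|\le a\Delta_k^2\}.
\]
The test is \emph{reliable} if $\operatorname{ess\,sup}\P(\mathscr T_k(a)^c\mid\F_{k-1})\to0$ as $k\to\infty$, for every $a>0$.
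\end{definition}

\section{Where a step can land}\label{sec:geometry}

This section is purely geometric. The functions $\varphi_i$ are arbitrary real Borel functions, and \emph{the constants do not depend on them}. In the application they are chosen by the noise.

\begin{lemma}[slabs with arbitrary offsets]\label{lem:slabs}
Let $0\le j<n$, and let $(q_1,\dots,q_j)$ be a Haar frame in $\R^n$. For $r\in(0,1]$ put $\Sigma_i:=\{x:|\ip{x}{q_i}-\varphi_i(q_i)|\le r\}$. Every Borel subset $B$ of the centered ball of radius $R$ satisfies
\[
\E\,|B\cap\Sigma_1\cap\dots\cap\Sigma_j|\le C_{n,R}\,(r\ell_r)^j\,|B|^{1-j/n}.
\]
\end{lemma}
\begin{proof}
The case $j=0$ is trivial. For $j=1$ let $u(x):=\P(x\in\Sigma_1)$. The integral of $u^n$ over the ball is the expected volume of the intersection of the ball with $n$ independent copies of $\Sigma_1$. If their normals are $v_1,\dots,v_n$, this volume is at most $\min\{C,(2r)^n/|\det(v_1,\dots,v_n)|\}$.

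The absolute determinant is the product of the distances from each $v_i$ to the span of its predecessors, and these distances are independent. The last is at most $t$ with probability at most $Ct$, and the others have integrable reciprocals. Hence $\P(|\det|\le t)\le Ct$, and the integral of $u^n$ is at most $Cr^n\ell_r$. H\"older's inequality gives $\E|B\cap\Sigma_1|=\int_Bu\le Cr\ell_r|B|^{1-1/n}$.

For $j\ge2$, condition on $q_1$ and apply induction in $q_1^\perp$ to each slice $B_t:=\{x\in q_1^\perp:x+tq_1\in B\}$. With $\theta:=(n-j)/(n-1)$, the conditional expectation is at most
\[
C(r\ell_r)^{j-1}\int_{|t-\varphi_1(q_1)|\le r}|B_t|^\theta\,dt\le C(r\ell_r)^{j-1}(2r)^{1-\theta}|B\cap\Sigma_1|^\theta.
\]
Jensen's inequality and the case $j=1$ finish the proof.
\end{proof}

\begin{lemma}[separable sums avoid small sets]\label{lem:point}
Let $1\le j<n$, let $(q_1,\dots,q_j)$ be a Haar frame in $\R^n$, and put $z:=\sum_{i\le j}\varphi_i(q_i)q_i$. For every finite $A\subset\R^n$ and $r>0$,
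\begin{equation}\label{eq:point}
\P\bigl(\|z\|\le1,\ \dist(z,A)\le r\bigr)\le C_n\ell_r^{\,j+1}\Bigl(\sum_{a\in A}\Bigl(\frac r{r+\|a\|}\Bigr)^{n-1}\Bigr)^{\theta},\qquad\theta:=\frac{n-j}{n-1}.
\end{equation}
\end{lemma}
\begin{proof}
We first show that, for $r\le1$,
\begin{equation}\label{eq:unit}
\P\bigl(\tfrac12<\|z\|\le1,\ \dist(z,A)\le r\bigr)\le C\ell_r^{\,j}\bigl(|A|r^{n-1}\bigr)^\theta.
\end{equation}
Write $t_i:=\varphi_i(q_i)$. On this event some $|t_i|$ exceeds $1/(2\sqrt j)$. The columns are exchangeable, so after a union bound and relabeling we may restrict to the subevent $\mathscr E$ on which $|t_j|$ does.

\emph{The last column.} Condition on $q_1,\dots,q_{j-1}$. Their orthogonal complement $E$ has dimension $e+1$, where $e:=n-j\ge1$. Let $\nu$ be the conditional law of $t_jq_j$ restricted to $\mathscr E$, and let $\tau$ be its mass. It lives in the unit ball of $E$. Since $q_j$ is uniform on the sphere of $E$ and $|t_j|$ is bounded below, $\nu$ gives mass at most $Cs^e$ to every ball of radius $s$.

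Draw an auxiliary vector $v$ uniformly on the sphere of $E$, and let $\pi$ be the orthogonal projection of $\R^n$ onto $v^\perp$. For $x\in E\cap v^\perp$ put $u(x):=\nu\{w:\|\pi w-x\|\le r\}$. Then $\int u$ is a positive constant times $r^e\tau$. For fixed $w,w'\in E$, the probability that $\|\pi(w-w')\|\le2r$ is at most $C\min\{1,(r/\|w-w'\|)^e\}$. Summing over dyadic shells gives
\[
\E_v\int u^2\le Cr^e\iint\min\bigl\{1,(r/\|w-w'\|)^e\bigr\}\,d\nu(w)\,d\nu(w')\le Cr^{2e}\ell_r\tau.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:favard}
\tau\le C\ell_r\,\E_v|\{u>0\}|.
\end{equation}

\emph{The other columns.} Let $B_v$ be the set of points of $v^\perp$ that have norm at most $2+\sqrt j$ and lie within $(2+\sqrt j)r$ of $\pi A$. It depends only on $v$, and $|B_v|\le C|A|r^{n-1}$. If $u(x)>0$ and $|s_i|\le r$, then $x+\sum_{i<j}(t_i+s_i)q_i$ belongs to $B_v$. Indeed, it lies within $(1+\sqrt j)r$ of the projection of a value that $z$ can take on $\mathscr E$. Therefore, with the slabs taken in $v^\perp$,
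\[
(2r)^{j-1}|\{u>0\}|\le|B_v\cap\Sigma_1\cap\dots\cap\Sigma_{j-1}|.
\]
Now reverse the order of conditioning. Given $v$, the tuple $(q_1,\dots,q_{j-1})$ is a Haar frame in $v^\perp$. Lemma~\ref{lem:slabs} in dimension $n-1$ gives $\E|\{u>0\}|\le C\ell_r^{\,j-1}(|A|r^{n-1})^\theta$. With~\eqref{eq:favard} this proves~\eqref{eq:unit}.

\emph{All scales.} If some $a\in A$ has $\|a\|\le2r$, then~\eqref{eq:point} is trivial. Otherwise $\|z\|>r$ on the event in~\eqref{eq:point}, so $\rho/2<\|z\|\le\rho$ for one of at most $C\ell_r$ dyadic numbers $\rho\in(r,1]$. At scale $\rho$ only points with $\|a\|\le2\rho$ matter, and these satisfy $r/\rho\le3r/(r+\|a\|)$. Apply~\eqref{eq:unit} to $z/\rho$ and sum over $\rho$.
\end{proof}

\begin{remark}[the missing direction]
Take $A=\{a\}$ with $\|a\|=1$, and $\varphi_i(q)=\ip aq$. Then $z$ is the projection of $a$ onto the span of the frame, and the probability in~\eqref{eq:point} is of order $r^{n-j}$. So $\theta$ cannot be increased. If $j=n$, the same choice gives $z=a$ surely. This is the difference between a hyperplane and the full space.
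\end{remark}

We also need the coefficients to be allowed to depend on one or two distinguished columns.

\begin{lemma}[one or two leading columns]\label{lem:leaders}
Let $3\le p<d$, let $(q_1,\dots,q_p)$ be a Haar frame in $\R^d$, and let $K\ge1$ and $r\in(0,1]$.
\begin{enumerate}
\item[(i)] If $z=\varphi_1(q_1)q_1+\sum_{i\ge2}\varphi_i(q_1,q_i)q_i$ and $A$ is a finite set of unit vectors, then
\[
\P\bigl(K^{-1}\le\|z\|\le K,\ \dist(z/\|z\|,A)\le r\bigr)\le C_{d,K}\,\ell_r^{\,p+1}\bigl(|A|r^{d-2}\bigr)^{\frac{d-p}{d-2}}.
\]
\item[(ii)] Let $\Pi$ be the projection onto $\{q_1,q_2\}^\perp$. If $w=\sum_{i\ge3}\varphi_i(q_1,q_2,q_i)q_i$ and $A$ is a finite set of vectors of norm at least $1/K$, then
\[
\P\bigl(\|w\|\le1,\ \dist(w,\Pi A)\le Kr\bigr)\le C_{d,K}\,\ell_r^{\,p-1}\bigl(|A|r^{d-3}\bigr)^{\frac{d-p}{d-3}}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) After a dyadic splitting and rescaling we may replace the range of $\|z\|$ by $[\frac12,1]$. Condition on $q_1$. Write $z=t_1q_1+w$ and $a=a_1q_1+a'$, with $w,a'\perp q_1$. On the event there are $a\in A$ and $s\in[\frac12,1]$ with
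\[
|t_1-sa_1|\le r,\qquad\|w-sa'\|\le r.
\]
The first inequality confines $s$ to an interval, determined by $q_1$ and $a$, that has an $r$-net of at most $C/(r+|a_1|)$ points. So $w$ is within $2r$ of a point $sa'$ with $s$ in that net. Lemma~\ref{lem:point} in $q_1^\perp$ bounds the conditional probability by
\[
C\ell_r^{\,p}\Bigl(\sum_{a\in A}\frac{r^{d-2}}{(r+|a_1|)\|a'\|^{d-2}}\Bigr)^{\frac{d-p}{d-2}}.
\]
The density of $a_1$ is proportional to $(1-t^2)^{(d-3)/2}$, and $\|a'\|^2=1-a_1^2$. Each summand therefore has mean at most $Cr^{d-2}\int_{-1}^1(r+|t|)^{-1}(1-t^2)^{-1/2}dt\le Cr^{d-2}\ell_r$. Apply Jensen's inequality.

(ii) Condition on $q_1,q_2$ and apply Lemma~\ref{lem:point} with $n=d-2$ and $j=p-2$. Then use Jensen's inequality and $\E\|\Pi a\|^{-(d-3)}\le C\|a\|^{-(d-3)}$. The last bound holds because $\|\Pi a\|^2/\|a\|^2$ has the $\mathrm{Beta}(\frac{d-2}2,1)$ law.
\end{proof}

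\section{Estimation error at the trial point}\label{sec:accuracy}

\subsection{The sample size}

\begin{lemma}[mean sample size]\label{lem:N}
$\E[N_k\mid\F^{\Q}_{k-1}]\le2+(\sigma_0^2+(2d+1)v_F)/c_k$. In particular this mean is at most $Cn_k$ and at most $C\lambda_k\Delta_k^{-2}$.
\end{lemma}
\begin{proof}
Work conditionally. Let $Z_i$ be $\sigma_0^2$ plus the sum of the squared errors of replication $i$ over the design. For $n<N_k$ we have $c_kn^2\le\sum_{i\le n}Z_i$. For a truncation $N'$ of $N_k$, Jensen's inequality and Wald's identity give $c_k(\E N'-1)^2\le\E Z_1\,\E N'$. Hence $\E N'\le2+\E Z_1/c_k$. Remove the truncation.
\end{proof}

There are far too many possible values of $N_k$ for a union bound. The next lemma reduces them to a short list for each design point. For a fixed $x$ and $c>0$, put $R_n:=n\hat\sigma^2(x,n)$, and call $n$ a \emph{crossing} of $x$ if $c(n-1)^2<R_n\le cn^2$.

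\begin{lemma}[few crossings]\label{lem:cross}
For all $b,K\ge1$ and $c>0$, the expected number of crossings in $[b,Kb]$ is at most $24(1+12\log K)$, whatever the law of the observations.
\end{lemma}
\begin{proof}
Call a crossing $n$ \emph{isolated} if there is no crossing $n-j$ with $8\le j\le n/12$. Condition on the unordered first $n$ observations, which determine whether $n$ is a crossing, and suppose that it is. Let $e_1,\dots,e_n$ be the deviations from their mean, and let $A_j:=j^{-1}\sum_{i>n-j}e_i^2$. By exchangeability, $A_n,A_{n-1},\dots,A_1$ is a nonnegative martingale that starts at $R_n/n$. By Doob's inequality, all $A_j$ are at most $3R_n/(2n)$ with probability at least $\frac13$. In that case, with $t:=j/n$ and $8\le j\le n/12$,
\[
R_{n-j}=\sum_{i\le n-j}e_i^2-\frac{\bigl(\sum_{i>n-j}e_i\bigr)^2}{n-j}\ge R_n-\frac{njA_j}{n-j}\ge R_n\frac{1-5t/2}{1-t}>c(n-j)^2.
\]
The last step uses $R_n>c(n-1)^2$ and $(1-1/n)^2(1-5t/2)\ge1-11t/4\ge(1-t)^3$. So $n$ is isolated.

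Thus the expected number of crossings in an interval is at most three times the expected number of isolated ones. Any two isolated crossings in an interval $[b',12b'/11]$ differ by less than $8$, so there are at most $8$ of them. Finally, $[b,Kb]$ is covered by at most $1+12\log K$ such intervals.
\end{proof}

\subsection{Chaining at one point}

The averages of independent centered variables form a reverse martingale. The Doob and Marcinkiewicz--Zygmund inequalities therefore give, for $\F^{\Q}_{k-1}$-measurable $x,y$ and conditionally on that $\sigma$-field,
\begin{equation}\label{eq:max}
\Bigl\|\sup_{n\ge n_k}|\bar D(x,y,n)|\Bigr\|_m\le\frac{C\|y-x\|}{\sqrt{n_k}}\le\frac{C_0\Delta_k\|y-x\|}{\sqrt{\lambda_k}}.
\end{equation}
The bias of a central difference is at most $L\Delta_k/2$. With $\kappa_g:=1+\sqrt d\,L/2$, it follows that
\begin{equation}\label{eq:grad}
\mathscr D_k:=\{\|G_k-\Q_k^\intercal g_k\|\le\kappa_g\Delta_k\}\quad\text{satisfies}\quad\P(\mathscr D_k^c\mid\F^{\Q}_{k-1})\le C/\lambda_k.
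\end{equation}

In the next lemma, Kolmogorov's chaining is allowed to have bad links, provided the point of interest stays away from them.

\begin{lemma}[chaining with exceptional sets]\label{lem:chain}
Let $(U_n)$ be a countable family of continuous random fields on the unit ball of $\R^d$, measurable for a $\sigma$-field $\mathscr G$, with
\[
U_n(0)=0,\qquad\bigl\|\sup\nolimits_n|U_n(y)-U_n(y')|\bigr\|_m\le\|y-y'\|.
\]
Let $\mathscr K$ be the unit ball or unit sphere of a linear subspace, and let $s$ be the dimension of $\mathscr K$. Let $Y$ be a random point that lies in $\mathscr K$ on an event $\mathscr E$. Suppose that for some $\beta,b\ge0$ and $\theta\in(0,1]$, all finite $A\subset\mathscr K$ and all $r\in(0,1]$,
\begin{equation}\label{eq:avoid}
\P(\mathscr E,\ \dist(Y,A)\le r\mid\mathscr G)\le C_1\ell_r^{\,b}\bigl(|A|r^\beta\bigr)^\theta.
\end{equation}
If $m>s-\beta$, then $\P(\mathscr E,\ \sup_n|U_n(Y)|>t)\le Ct^{-m\theta}$ for all $t>0$, where $C$ depends only on $C_1,d,m,s,\beta,b,\theta$.
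\end{lemma}
\begin{proof}
Let $\mathscr N_0:=\{0\}$, and for $l\ge1$ let $\mathscr N_l$ be a maximal $2^{-l}$-separated subset of $\mathscr K$. Let $A_l$ consist of those $y\in\mathscr N_l$ for which some $y'\in\mathscr N_{l-1}$ within distance $3\cdot2^{-l}$ has $\sup_n|U_n(y)-U_n(y')|>t/(2l^2)$. Each $y$ has boundedly many such neighbors, so
\[
\E|A_l|\le C2^{ls}\bigl(l^22^{-l}/t\bigr)^m.
\]
If $Y\in\mathscr K$ and $\dist(Y,A_l)>2^{-l}$ for all $l\ge1$, then telescoping along nearest net points and using continuity gives $\sup_n|U_n(Y)|\le t$. The sets $A_l$ are $\mathscr G$-measurable and take finitely many values. By~\eqref{eq:avoid} and Jensen's inequality, the probability in question is at most
\[
Ct^{-m\theta}\sum_{l\ge1}l^{\,b+2m\theta}\,2^{-l\theta(m-s+\beta)},
\]
and the series converges.
\end{proof}

\subsection{Reliability of the test}

\begin{theorem}[moments that make reuse reliable]\label{thm:reliable}
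The test is reliable in each of the following cases:
\begin{enumerate}
\item[(a)] $m>\bar p-\iota$, for any sketches and any steps satisfying~\eqref{eq:fcd};
\item[(b)] $m>2-\iota$, for Haar sketches with $\bar p<d$ and Cauchy steps;
\item[(c)] $m>3+(d-3)/(d-\bar p)-\iota$, for Haar sketches with $\bar p<d$ and exact steps.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition on $\F_{k-1}$ and drop the index $k$ where convenient. Put $Y:=\Q S/\Delta$ and
\[
U_n(y):=\frac{\sqrt{\lambda_k}}{C_0\Delta^2}\,\bar D(X,X+\Delta y,n),\qquad n\ge n_k.
\]
By~\eqref{eq:max} these fields satisfy the hypothesis of Lemma~\ref{lem:chain}. On $\mathscr T_k(a)^c$, the event $\mathscr C:=\{\mu\|G\|\ge\Delta\}$ holds and $\sup_n|U_n(Y)|>a\sqrt{\lambda_k}/C_0$. On $\mathscr C$, Lemma~\ref{lem:length} gives $\|Y\|\ge\kappa_0$, and $\|Y\|=1$ if $\iota=1$. Let $\mathscr G$ be generated by the whole stream of iteration $k$.

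\emph{Case (a).} Condition on $\Q$ as well. Let $\mathscr K$ be the unit ball of its range if $\iota=0$, and the unit sphere of its range if $\iota=1$, so that $s=p-\iota$. With $\mathscr E=\mathscr C$, the bound~\eqref{eq:avoid} holds trivially for $\beta=0$ and $\theta=1$. Hence $\P(\mathscr T_k(a)^c)\le C(a\sqrt{\lambda_k})^{-m}$.

In cases (b) and (c), this argument covers the iterations with $p\le2$. So assume $3\le p<d$. We no longer condition on $\Q$, and we let $\mathscr K$ be the unit ball or sphere of $\R^d$, so that $s=d-\iota$. Given $\mathscr G$, the columns of $\Q$ form a Haar frame, and $\psi_n,h_n$ are fixed functions. When checking~\eqref{eq:avoid} we may assume that $r$ is below a fixed constant, since the bound is otherwise trivial.

\emph{One column determines the sample size.} Fix an integer $K\ge1$. For a unit vector $q$, let $\mathscr L(q)$ consist of $n_k$ and the crossings of $X$ and $X\pm\Delta q$ in $[n_k,Kn_k]$, with $c=c_k$. Let $N^{(l)}(q)$ be its $l$-th smallest element, or $n_k$ if there is none. Given $\mathscr G$, this is a fixed Borel function of $q$.

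If $N>n_k$, some design point has $R_{N-1}>c_k(N-1)^2$ and $R_N\le c_kN^2$. Since $R_n$ is nondecreasing, $N$ is a crossing of that point. By Lemmas~\ref{lem:N} and~\ref{lem:cross} and Markov's inequality, the event
\[
\mathscr B:=\{N=N^{(l)}(q_i)\text{ for some }i\le p\text{ and }l\le K\}
\]
has probability at least $1-C(1+\log K)/K$. Define
\[
\mathscr E:=\mathscr C\cap\mathscr B\cap\mathscr D_k\cap\{\|\Q^\intercal g\|\ge\|g\|/K\}.
\]
We have $\|\Q^\intercal g\|\ge|\ip{q_1}g|$. With~\eqref{eq:grad}, this gives $\P(\mathscr C\setminus\mathscr E)\le\delta(K)+C/\lambda_k$, for a deterministic $\delta(K)$ that tends to zero as $K\to\infty$.

\emph{Case (b).} On $\mathscr E$ we have $\Delta\le\mu\|G\|$, $\|g\|\le K(1+\kappa_g\mu)\|G\|$ and $\|G\|\le\kappa_g(\|g\|+\Delta)$. So $Y$ is a positive multiple of one of the $pK$ vectors
\[
z^{i,l}:=-\frac1{\|g\|+\Delta}\sum_{j\le p}\psi_{N^{(l)}(q_i)}(q_j)\,q_j,
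\]
and that vector has norm between two positive constants depending on $K$. If $\|Y-y\|\le r<\kappa_0$, then $y\ne0$ and the directions of $Y$ and $y$ differ by at most $2r/\kappa_0$. Apply Lemma~\ref{lem:leaders}(i) to each $z^{i,l}$, with $q_i$ as the leading column. This gives~\eqref{eq:avoid} with $\beta=d-2$ and $\theta=(d-p)/(d-2)$. Here $s-\beta=2-\iota<m$.

\emph{Case (c).} Write $s_j:=[S]_j/\Delta$, $h_j:=h_N(q_j)$ and $\psi_j:=\psi_N(q_j)/\Delta$. By~\eqref{eq:kkt}, $(h_j+\nu)s_j=-\psi_j$ and $h_j+\nu\ge0$. For $r<\kappa_0/(2\sqrt p)$ some $|s_j|$ exceeds $r$ on $\mathscr E$. Among such indices choose $i_*$ with the smallest $h_{i_*}$. Round $s_{i_*}$ toward zero to a number $\varsigma$ of the form $\pm(1+r)^{-l'}$ with $l'$ an integer. There are at most $C\ell_r/r$ possible values of $\varsigma$, and
\[
h_{i_*}+\nu\le u:=-\psi_{i_*}/\varsigma\le(1+r)(h_{i_*}+\nu).
\]
For $j\ne i_*$ define
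\[
\tilde s_j:=\begin{cases}-\psi_j/(h_j-h_{i_*}+u)&\text{if }h_j\ge h_{i_*}\text{ and the denominator is positive},\\0&\text{otherwise}.\end{cases}
\]
Then $|\tilde s_j|\le|s_j|$ and $|\tilde s_j-s_j|\le r$. In the first branch this holds because the denominator lies between $h_j+\nu$ and $(1+r)(h_j+\nu)$. If $h_j<h_{i_*}$, then $|s_j|\le r$ by the choice of $i_*$. In the remaining case $h_j+\nu=h_{i_*}+\nu=0$, and $s_j=0$ by the tie-breaking rule.

Fix $(i,l,i_*,\varsigma)$ and substitute $N^{(l)}(q_i)$ for $N$. Then $\tilde s_j$ becomes a fixed function of $(q_i,q_{i_*},q_j)$. Take $q_i$ and $q_{i_*}$ as leading columns, adding an arbitrary second one if $i=i_*$. Let $w$ be the sum of $\tilde s_jq_j$ over the other columns. For the realized choice, $\|w\|\le1$ and $\|w-\Pi Y\|\le\sqrt p\,r$. Only points of $A$ with norm at least $\kappa_0/2$ can be within $r$ of $Y$. Lemma~\ref{lem:leaders}(ii) and a union bound over the $C_K\ell_r/r$ choices give~\eqref{eq:avoid} with
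\[
\theta=\frac{d-p}{d-3},\qquad\beta=d-3-\frac1\theta\ge0.
\]
Here $s-\beta=3+1/\theta-\iota<m$.

In both cases Lemma~\ref{lem:chain} yields
\[
\P(\mathscr T_k(a)^c\mid\F_{k-1})\le\delta(K)+C/\lambda_k+C_K(a\sqrt{\lambda_k})^{-m\theta},
\]
where $\theta$ takes finitely many positive values as $k$ varies. Let $k\to\infty$ and then $K\to\infty$.
\end{proof}

\section{Convergence and complexity}\label{sec:conv}

The failure probabilities above need not be summable, so the Borel--Cantelli argument of~\cite{partII} is not available. We use the potential of~\cite{storm,blanchet} and an inverse-radius contraction like that of~\cite[Lemma~2.2]{partI}. Weighting the latter by the smallest gradient so far treats all $\epsilon$ at once. That summability gives little-$o$ rates was observed for deterministic methods in~\cite{gst}.

\begin{theorem}[consistency and rates]\label{thm:rates}
Suppose that the sketches are Haar or the identity, and that the test is reliable. Then $\E T_\epsilon=\mathcal O(\epsilon^{-2})$ as $\epsilon\downarrow0$, and almost surely
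\[
\lim_{k\to\infty}\|\nabla f(X_k)\|=0,\qquad T_\epsilon=o(\epsilon^{-2}),\qquad W_\epsilon=o\bigl(\lambda_{\lceil\epsilon^{-2}\rceil}\,\epsilon^{-4}\bigr).
\]
\end{theorem}
\begin{proof}
Set $a_0:=\frac12\eta\kappa_{\rm fcd}\min\{1,1/(\mu\kH)\}$ and $a:=a_0/(2\mu)$, and write $\mathscr T_k:=\mathscr T_k(a)$. Choose $\delta\in(0,\frac14]$ with $\vartheta:=\gi^{-2}+2\delta\gd^{-2}<1$. Then choose $\alpha>0$ so that $\{\|\Q_k^\intercal g_k\|\ge\alpha\|g_k\|\}$ has conditional probability at least $1-\delta$. Call iteration $k$ \emph{good} if this event, $\mathscr D_k$ and $\mathscr T_k$ all hold. For all large deterministic $k$ this has conditional probability at least $1-2\delta$.

\emph{Small radii succeed.} Suppose that $k$ is good and $\Delta_k\le c\|g_k\|$, with $c\le\Delta_{\max}/\gi$ a sufficiently small constant. Then $\|G_k\|\ge\alpha\|g_k\|/2\ge\alpha\Delta_k/(2c)$. So $\mu\|G_k\|\ge\Delta_k$ and $\pred_k(S_k)\ge\kappa_{\rm fcd}\alpha\Delta_k^2/(4c)$. The estimated and predicted reductions differ by at most $(\kappa_g+L/2+\kH/2+a)\Delta_k^2$. For small $c$ the iteration is therefore successful.

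\emph{Drift.} Let $\Phi_k:=f(X_k)-f^*+a_0\Delta_k^2/(4\mu\gi^2)$. At a success the estimated reduction is at least $a_0\|G_k\|\Delta_k$, by~\eqref{eq:fcd}. On $\mathscr T_k$ the true reduction is at least half of this bound, and so
\[
\Phi_k-\Phi_{k+1}\ge\tfrac14a_0\|G_k\|\Delta_k\ge a_0\Delta_k^2/(4\mu).
\]
At a failure $\Phi_k$ drops by a fixed positive multiple of $\Delta_k^2$. Thus $\Phi_k$ does not increase on $\mathscr T_k$.

Put $\Gamma_k:=\Delta_k(\Delta_k+\|g_k\|)$. Considering $\Delta_k>c\|g_k\|$ and $\Delta_k\le c\|g_k\|$ separately shows that a good iteration reduces $\Phi_k$ by at least $c'\Gamma_k$, for a constant $c'>0$. No iteration increases $\Phi_k$ by more than $C\Gamma_k$. By reliability there is a deterministic $k_0$ such that, for $k\ge k_0$,
\[
\E[\Phi_{k+1}-\Phi_k\mid\F_{k-1}]\le\bigl(-c'/2+C\,\P(\mathscr T_k^c\mid\F_{k-1})\bigr)\Gamma_k\le-c'\Gamma_k/4.
\]
Each $\Phi_k$ and $\Gamma_k$ is bounded by a deterministic number, because steps have length at most $\Delta_{\max}$. Hence $\E\sum_k\Gamma_k<\infty$.

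\emph{Inverse radii.} Fix $j\ge0$. For $k\ge j$ let $M_k:=\min\{1,\|g_j\|,\dots,\|g_k\|\}$ and $J_k:=M_k^4/\Delta_k^2$. If $\Delta_k\le cM_k$, a good iteration multiplies the radius by exactly $\gi$. Otherwise $J_{k+1}\le\gd^{-2}c^{-4}\Delta_k^2$. So for large $k$,
\[
\E[J_{k+1}\mid\F_{k-1}]\le\vartheta J_k+C\Delta_k^2.
\]
Each $J_k$ is bounded, so $\E\sum_kJ_k<\infty$. We have $2M_k^2\le J_k+\Delta_k^2$, and together with Lemma~\ref{lem:N} this gives
\begin{equation}\label{eq:sums}
\E\sum_{k\ge j}M_k^2<\infty,\qquad\E\sum_{k\ge j}M_k^4N_k/\lambda_k<\infty.
\end{equation}

\emph{Conclusion.} Since $j$ is arbitrary, $\liminf_k\|g_k\|=0$ almost surely. The differences $\|g_{k+1}\|^2-\|g_k\|^2$ are at most $C\Gamma_k$ in absolute value, so $\|g_k\|$ converges, and its limit is zero.

Now take $j=0$ and $\epsilon<1$. Then $k<T_\epsilon$ exactly when $M_k>\epsilon$, so
\[
\epsilon^2T_\epsilon=\sum_k\epsilon^2\mathbf 1\{M_k>\epsilon\},\qquad\frac{\epsilon^4W_\epsilon}{\lambda_{T_\epsilon}}\le(2d+2)\sum_k\epsilon^4\mathbf 1\{M_k>\epsilon\}\frac{N_k}{\lambda_k}.
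\]
These series are dominated termwise by those in~\eqref{eq:sums}, and each term tends to zero with $\epsilon$. Dominated convergence gives the claims, since $T_\epsilon\le\epsilon^{-2}$ for all small $\epsilon$.
\end{proof}

\begin{remark}[a fresh stream]\label{rem:fresh}
If both values in the test are computed on $N_k$ new replications, Chebyshev's inequality makes the test reliable for $m=2$. The proof above then applies unchanged. The failures of the next section are therefore caused by reuse.
\end{remark}

\section{The full space: what fewer moments cannot do}\label{sec:counter}

Each replication in our examples adds a small linear term to $f$, which moves the trial point slightly. The rarest replication in the sample also carries a narrow spike at every place where its own linear term could have sent that point. If the point can be moved in $s$ dimensions, the spike is spread over $s$ dimensions, and its cost in $L^m$ can be made arbitrarily small when $m\le s$.

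\subsection{Planting spikes}

\begin{lemma}[planted spikes]\label{lem:spike}
Let $2\le m\le s$, $\delta\in(0,1)$ and $h_0,r_0,\varrho>0$, and put $\mathscr V:=[-\varrho,\varrho]^d$. Let $Z\subset\R^d$ be finite and nonempty. Let $\omega:[0,\infty)\to[0,1]$ be nondecreasing and vanish only at $0$, and let $n_k$ be positive integers with $n_k/\log(k+2)\to\infty$. For each $k\ge0$ let $\mathscr Y_k$ be a finite family of Lipschitz maps $Y:\mathscr V\to\R^d$, each satisfying
\begin{equation}\label{eq:spread}
|\{v\in\mathscr V:\|Y(v)-x\|\le t\}|\le C_Yt^s\qquad(x\in\R^d,\ t>0).
\end{equation}
There is a random pair $\xi=(V,B)$ with countably many values, $V\in\mathscr V$ and $B\in C_c^\infty(\R^d)$, such that:
\begin{enumerate}
\item[(i)] $\E V=0$, and for all $x$, $\E B(x)=0$, $\E B(x)^4\le1$ and $\E\|\nabla B(x)\|^m\le1$;
\item[(ii)] $B$ vanishes outside the $r_0$-neighborhood of the ranges of the maps $Y$, and $\P(B(x)\ne0)\le\omega(\dist(x,Z))$;
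\item[(iii)] if $\bar V_k,\bar B_k$ are the averages of $n_k$ independent copies, then with probability at least $1-\delta$ we have $\bar B_k(Y(\bar V_k))\ge h_0$ for all $k$ and all $Y\in\mathscr Y_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Levels.} Put $\delta_k:=\delta/(4(k+2)^2)$ and $\tau_0:=1$. For $k\ge1$ put $\tau_k:=\min\{1,\sup_{j\ge k}n_j^{-1}\log(1/\delta_j)\}$, so that $\tau_k\downarrow0$. Give \emph{block} $b\ge0$ the probability $\tau_b-\tau_{b+1}$, and divide it into finitely many \emph{levels}, each of probability at most $\min_{k\le b}\delta_k/n_k^2$. Order the levels by block. A replication first draws its level.

Among $n_k$ replications, none lies in a block $b\ge k$ with probability $(1-\tau_k)^{n_k}\le\delta_k$. Two share a level in such a block with probability at most $\delta_k$. So, outside an event of probability $2\delta_k$, the highest level is attained exactly once and lies in a block $b\ge k$.

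\emph{The law at one level.} We proceed by recursion, keeping finitely many values at each level. Consider a level in block $b$. Let $\Lambda$ be the finite family of maps
\[
y(v)=Y\bigl((w+v)/n_k\bigr),\qquad v\in\mathscr V,
\]
where $k\le b$, $Y\in\mathscr Y_k$, and $w$ is any sum of $n_k-1$ values that $V$ takes at lower levels. For an integer $J$ to be chosen, divide $\mathscr V$ into $4^{Jd}$ congruent cubes, and let $V$ be uniform on their centers. By~\eqref{eq:spread} and the Lipschitz property, there is $C_*$, independent of $J$, with
\begin{equation}\label{eq:frostman}
\P(\|y(V)-x\|\le t)\le C_*t^s\qquad(y\in\Lambda,\ x\in\R^d,\ t\ge4^{-J}).
\end{equation}
Choose $r\in(0,r_0]$ with $|\Lambda||Z|C_*(2r)^s\le\delta_b$. Let $h:=(h_0+h')\max_{k\le b}n_k$, where $h'$ bounds $|B|$ at all lower levels. Fix a smooth $\phi:\R^d\to[0,1]$ that equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$. Let $\zeta$ be independent of $V$, equal to $1$ with probability $1-\delta_b$ and to $-(1-\delta_b)/\delta_b$ otherwise. Define
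\[
\phi_J(x):=\frac1J\sum_{i=J+1}^{2J}\phi(2^ix),\qquad B(x):=\zeta h\sum_{y\in\Lambda}\mathbf 1\{\dist(y(V),Z)\ge2r\}\,\phi_J(x-y(V)).
\]
Both $V$ and $B(x)$ are centered. The gradients of the terms of $\phi_J$ are nonzero on disjoint shells. So~\eqref{eq:frostman} and $m\le s$ give
\[
\E\|\nabla\phi_J(x-y(V))\|^m\le CJ^{-m}\sum_{i=J+1}^{2J}2^{im}2^{-is}\le CJ^{1-m}.
\]
Also $\P(B(x)\ne0)\le|\Lambda|C_*2^{-Js}$, and $|B|$ has a bound independent of $J$. Take $J$ so large that $2^{-J}<r$, the moment bounds in (i) hold at this level, and $\P(B(x)\ne0)\le\omega(r)$ for all $x$. Since $B$ vanishes within distance $r$ of $Z$, (ii) holds at this level too. Averaging over the levels proves (i) and (ii).

\emph{The spike is hit.} Fix $k$. Condition on levels for which the highest is attained once, in a block $b\ge k$, and on the other $n_k-1$ replications. For each $Y\in\mathscr Y_k$ we then have $Y(\bar V_k)=y(V)$, where $V$ belongs to the highest replication and $y\in\Lambda$ is fixed by the conditioning. Outside an event of probability $2\delta_b\le2\delta_k$, that replication has $\zeta=1$ and all these points are at least $2r$ from $Z$. Since $\phi_J\ge0$ and $\phi_J(0)=1$, it follows that
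\[
n_k\bar B_k(Y(\bar V_k))\ge h-(n_k-1)h'\ge n_kh_0.
\]
Finally, $\sum_k4\delta_k\le\delta$.
\end{proof}

We will use noise of the form $\chi(x)\ip V{x-x_*}\pm B(x)$ with $\chi\in C_c^\infty$. By (i) and Minkowski's inequality along segments, it satisfies Assumptions~\ref{a2} and~\ref{a3}. Its sample paths are smooth and its fourth moments are uniformly bounded. Note also that, given positive numbers $\rho_k\to0$ and $\varepsilon_k$, there is an admissible $\omega$ with $\omega(\rho_k)\le\varepsilon_k$ for all $k$. For $t>0$, take $\omega(t):=\min(\{1\}\cup\{\varepsilon_k:\rho_k\ge t\})$.

\subsection{Stalling and cycling}

\begin{theorem}[false rejections]\label{thm:stall}
Let the steps be Cauchy or exact. Suppose that for all $k\ge k_1$ the projector $\Q_k\Q_k^\intercal$ lies in a fixed finite set of projectors of rank at least $p$, and let $2\le m\le p-1$. For every $\delta>0$ there is a problem satisfying Assumptions~\ref{a1}--\ref{a3}, with $f$ a quadratic with identity Hessian and $\nabla f(X_0)\ne0$, such that
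\[
\P(X_k=X_0\text{ for all }k)\ge1-2\delta.
\]
\end{theorem}
\begin{proof}
Take $X_0=0$ and $\delta<1$. Let $\Delta_k:=\gd^k\Delta_0$, with the corresponding floors $n_k$. Choose $g$ with $\mathsf Pg\ne0$ for every projector $\mathsf P$ in the finite set, and with $2\mu\|g\|<\Delta_{k_1}$. Choose $\varrho$ with $\sqrt d\varrho\le\min_{\mathsf P}\|\mathsf Pg\|/2$ and $\sqrt d\varrho\Delta_0\le\sigma_0$. Let $\mathscr Y_k$ be empty for $k<k_1$. For $k\ge k_1$ let it consist of the maps
\[
Y_{k,\mathsf P}(v):=-\min\Bigl\{1,\frac{\Delta_k}{\|\mathsf P(g+v)\|}\Bigr\}\,\mathsf P(g+v).
\]
These maps are Lipschitz, and each is bounded away from zero. Confining $Y_{k,\mathsf P}(v)$ to a ball of radius $t$ therefore confines $\mathsf P(g+v)$ to within a constant times $t$ of a line in the range of $\mathsf P$. So~\eqref{eq:spread} holds with $s=p-1$.

Apply Lemma~\ref{lem:spike} with $Z=\{0\}$, $r_0=1$, $h_0=3\|g\|\Delta_0$ and $\omega(\Delta_k)\le\delta2^{-k-1}/(2dn_k)$. With $\chi=1$ on the ball of radius $\Delta_0$, set
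\[
F(x,\xi):=\tfrac12\|x+g\|^2+\chi(x)\ip Vx+B(x).
\]
With probability at least $1-2\delta$, conclusion (iii) holds and, for every $k$, the first $n_k$ functions $B$ of stream $k$ vanish at $0$ and at all points $\pm\Delta_kq_i$. Work on this event, and suppose that all iterations before $k$ failed.

The noise at the design points is at most $\sigma_0$ in absolute value. Hence $N_k=n_k$, $G_k=\Q_k^\intercal(g+\bar V_k)$ and $\Hs_k=\I$. If $k<k_1$, then $\mu\|G_k\|<\Delta_k$ and the iteration fails. If $k\ge k_1$, both steps give $X_k^{\rm s}=Y_{k,\mathsf P}(\bar V_k)$ with $\mathsf P=\Q_k\Q_k^\intercal$. Then
\[
\bar F(X_k^{\rm s},N_k)-\bar F(0,N_k)\ge h_0-2\|g\|\Delta_0>0,
\]
and the iteration fails again.
\end{proof}

The theorem covers the identity, Haar sketches whose dimension reaches $d$, and random coordinate subspaces. So using a proper subspace is not enough by itself. The distribution of the subspace matters.

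When $\mu\kH>1$, interior steps can be accepted, and the noise can move them in one more dimension.

\begin{theorem}[false acceptances]\label{thm:cycle}
Let $\Q_k=\I$, $\mu\kH>1$ and $2\le m\le d$, and let the steps be Cauchy or exact. For every $\delta>0$ there is a problem satisfying Assumptions~\ref{a1}--\ref{a3} on which, with probability at least $1-3\delta$, every iteration is successful and $\|\nabla f(X_k)\|\ge\Delta_{\max}/\mu$ for all $k$.
\end{theorem}
\begin{proof}
Take $\delta<1$ and write $\Delta:=\Delta_{\max}$. Choose points $a,b$ with $\Delta/(\mu\kH)<\|b-a\|<\Delta$. The coordinate designs of radius $\Delta$ around $a$ and around $b$ are disjoint. Call their points the \emph{cycle points}.

\emph{The objective.} Let $\Delta_k:=\gi^k\Delta_0\wedge\Delta$, with floors $n_k$, and let $k_1$ be the first index with $\Delta_{k_1}=\Delta$. For a unit vector $e$ and $k<k_1$, put $x_k:=a-(\Delta_k+\dots+\Delta_{k_1-1})e$. For all but finitely many $e$, the designs of radius $\Delta_k$ around the $x_k$ avoid the cycle points. Fix such an $e$, and call the points of these designs the \emph{approach points}. After a translation, $x_0=X_0$.

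Choose $r>0$ so that distinct points among the cycle and approach points are more than $6r$ apart, and
\[
\Delta/(\mu\kH)+2r<\|b-a\|<\Delta-2r.
\]
Take $f\in C_c^\infty$ that, within distance $2r$ of these points, equals
\[
\begin{array}{ll}
\frac12\kH\|x-b\|^2&\text{near the design around }a,\\[2pt]
\frac12\kH\|x-a\|^2&\text{near the design around }b,\\[2pt]
\frac12\kH\|a-b\|^2-(\Delta/\mu)\ip e{x-a}&\text{near the approach points.}
\end{array}
\]

\emph{The noise.} Let $\chi$ equal $1$ within $2r$ of the cycle points and $0$ beyond $3r$. Choose $\varrho$ with $\sqrt d\varrho\le\min\{\kH r,\sigma_0/(2\Delta)\}$. Let every $\mathscr Y_k$ consist of the maps $v\mapsto a-v/\kH$ and $v\mapsto b-v/\kH$, which satisfy~\eqref{eq:spread} with $s=d$.

By Hoeffding's inequality, there is a sequence $\rho_k=C\sqrt{\log(k+2)/n_k}\to0$ such that, for any centered law on $\mathscr V$, we have $\|\bar V_k\|\le\kH\rho_k$ for all $k$ with probability at least $1-\delta$. Apply Lemma~\ref{lem:spike} with $Z=\{a,b\}$, $r_0=r$, $\omega(\rho_k)\le\delta2^{-k-2}/n_{k+1}$, and a large $h_0$ fixed below. Set
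\[
F(x,\xi):=f(x)+\chi(x)\ip V{x-a}-B(x).
\]
The streams are independent. So with probability at least $1-3\delta$, conclusion (iii) holds and, for every $k$, the first $n_{k+1}$ functions $B$ of stream $k+1$ vanish at $a-\bar V_k/\kH$ and $b-\bar V_k/\kH$. Work on this event.

\emph{The run.} The noise vanishes at the approach points and at $a$. For $k<k_1$ we therefore have $G_k=-(\Delta/\mu)e$, $\Hs_k=0$ and $S_k=\Delta_ke$, and the estimated and predicted reductions agree. These iterations succeed, and $X_{k_1}=a$.

Now let $k\ge k_1$, and suppose that $X_k$ is $a$ or $a-\bar V_{k-1}/\kH$, with radius $\Delta$. The first $n_k$ functions $B$ vanish at $X_k$. They vanish at the other design points too, since these are more than $2r$ from $Z$. Hence $N_k=n_k$, $\Hs_k=\kH\I$ and $G_k=\kH(X_k-y)$, where $y:=b-\bar V_k/\kH$. We have $\Delta/(\mu\kH)<\|X_k-y\|<\Delta$. So $\mu\|G_k\|>\Delta$, and both steps give $X_k^{\rm s}=y$.

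The predicted reduction is at most $\kH\Delta^2/2$. The estimated reduction is at least $h_0-C$, with $C$ independent of $h_0$. For $h_0$ large the iteration succeeds, and $X_{k+1}=y$. The argument with $a$ and $b$ exchanged is the same, so the iterates alternate forever between the $r$-neighborhoods of $a$ and $b$. There $\|\nabla f\|\ge\kH(\|b-a\|-r)>\Delta/\mu$.
\end{proof}

\subsection{The thresholds}

Say that \emph{$m$ moments suffice} if $\|\nabla f(X_k)\|\to0$ almost surely on every problem that satisfies Assumptions~\ref{a1}--\ref{a3} with that $m$.

\begin{theorem}[moments needed by reuse]\label{thm:main}
Let $m\ge2$, and run Algorithm~\ref{alg} with Cauchy or exact steps.
\begin{enumerate}
\item[(i)] With the identity sketch, $m$ moments suffice if and only if $m>d-\iota$.
\item[(ii)] With Haar sketches and $p_k=d$ for all large $k$, they suffice if $m>d-\iota$, and they do not if $m\le d-1$.
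\item[(iii)] With Haar sketches and $\bar p<d$, they suffice if $m>2-\iota$ for Cauchy steps, and if $m>\min\{\bar p,\,3+(d-3)/(d-\bar p)\}-\iota$ for exact steps.
\end{enumerate}
Under each sufficient condition the rates of Theorem~\ref{thm:rates} hold. In each negative case, the probability that $\inf_k\|\nabla f(X_k)\|>0$ can be made arbitrarily close to one.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:reliable} and~\ref{thm:rates} for the positive statements. Theorem~\ref{thm:stall} with $p=d$ gives the negative statements for $m\le d-1$, and Theorem~\ref{thm:cycle} gives the rest of (i).
\end{proof}

\section{Concluding remarks}

Random subspaces are normally introduced to make an iteration cheaper. They also protect a reused test, and for Cauchy steps one omitted direction is enough. In the full space the noise can send the trial point to a location of its own choosing. In a Haar subspace it cannot, and uniform accuracy becomes unnecessary.

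The counterexamples are worst-case constructions. They depend on the algorithm's parameters, on very narrow spikes and on exact arithmetic. They show which moment conditions can support a convergence theorem, and they do not suggest that such failures are common. The positive results are asymptotic, and the index from which the test is accurate may grow quickly with the dimension.

Three cases are not settled here. The first is $m=2$ for Cauchy steps in Haar subspaces when $\mu\kH>1$. The second is whether a dimension-free number of moments suffices for exact steps when $p$ is close to $d$. The third is the range $d-1<m\le d$ for Haar rotations of the full design when $\mu\kH>1$.

\end{document}
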